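# A Sharp Square-Root Threshold for Memoryless Stochastic Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Q-learning (Fourati et al., 2024) replaces the maximum over $n$ actions with a maximum over $k$ sampled ones. Its memoryless version converges, but the limit can be far from optimal unless nearly all actions are sampled. We determine what other uses of $k$ reads can achieve. We consider finite MDPs with rewards in $[0,1]$ and horizon $H\ge2$, and local rules, which update a table entry from its own history and at most $k$ entries of the next state. Let $\varepsilon\le H/25$, and suppose that $L=\ln(H^2/\varepsilon)$ tends to infinity with $L=o(n)$. Then accuracy $\varepsilon$ has a sharp threshold at $k=\sqrt{2nL}$. Above it, an explicit signed combination of the sampled values makes Q-learning converge almost surely to within $\varepsilon$ of the optimal Q-function. Below it, no local rule guarantees this accuracy after any number of synchronous sweeps that is independent of the number of states. Between the threshold and $n/2$, we find the logarithm of the optimal number of sweeps, including its leading constant, up to an additive $2\ln H+\ln\ln n$. For a fixed horizon and a fixed small accuracy, local rules need $\Theta(\sqrt n)$ reads to learn at all, and $\Theta(n/\log n)$ reads to learn in polynomially many sweeps.

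## 1. Introduction

Value-based reinforcement learning builds each learning target from a maximum over the actions of the next state. With $n$ actions and no structure to exploit, this costs $n$ evaluations of the Q-function. Fourati, Aggarwal and Alouini (2024) proposed maximizing over a random subset of size $k$, with $k$ as small as $\lceil\log n\rceil$. They proved that Q-learning still converges when the subset used in the update is drawn afresh, without memory.

As they point out, the limit is the value function of a different problem, in which only the sampled actions are available. They suggest larger subsets, for example of size $\sqrt n$, to reduce the discrepancy. In the worst case this helps little. With horizon $H=1/(1-\gamma)$, the sampled maximum needs $k\ge(1-2/H)n$ just to guarantee error $H/2$ (Remark 3.3).

This failure concerns one particular estimator. An update could choose its reads adaptively, extrapolate beyond the values it sees, or keep statistics of its earlier targets. We therefore ask: *how many action values must an update read in order to learn the optimal Q-function, and what does reading fewer cost in samples?*

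We answer both questions for local rules (Definition 3.1), which cannot keep a summary such as the best action of each state. Put $L=\ln(H^2/\varepsilon)$ and $k_\varepsilon=\sqrt{2nL}$. For $H\ge2$, $\varepsilon\le H/25$ and $1\ll L\ll n$, our contributions are the following.

- We construct a memoryless estimator, extmax. With $(1+o(1))k_\varepsilon$ sampled actions, Q-learning with extmax converges almost surely to within $\varepsilon$ of the true optimum, under the usual step-size conditions.
- We prove that $(1-o(1))k_\varepsilon$ reads are necessary for any guarantee whose number of sweeps is independent of the number of states. The bound allows adaptive reads, unlimited memory in each entry, and a bounded shared message before each sweep. The same threshold holds for the fixed points of stationary backups.
- We bound the optimal number of sweeps $T^\star$ above the threshold. For $k<n/2$, up to an additive $2\ln H+\ln\ln n$,
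$$\ln T^\star=(1+o(1))\big[k\,I(k_\varepsilon/k)-2L\big],$$
where $I(u)=(1+u)\ln(1+u)+(1-u)\ln(1-u)$.

## 2. Related Works

Sampled maxima in Bellman updates go back at least to Szepesvári and Littman (1996). The limit of memoryless Stochastic Q-learning is the value of an MDP with stochastic action sets (Boutilier et al., 2018), and a similar operator appears in EMaQ (Ghasemipour et al., 2021). Dai and Zhang (2026) find the first-order bias of this operator for continuous actions under geometric regularity assumptions. These works analyze the sampled maximum itself, whereas we optimize over the update rule. Tian et al. (2022) reach the true optimum by storing a best-so-far action for every state, a resource that local rules lack.

Our estimator builds on polynomial approximation of the OR function. Degree $\Theta(\sqrt n)$ is necessary and sufficient for constant error (Linial and Nisan, 1990; Nisan and Szegedy, 1994), and $\Theta(\sqrt{n\log(1/\eta)})$ for error $\eta\ge2^{-n}$ (Buhrman et al., 1999). The dual objects are distributions with equal low-order marginals (Bogdanov et al., 2016). Coefficient sizes and approximately equal marginals are studied by Bogdanov and Williamson (2017), Bogdanov et al. (2019), and Huang and Viola (2022). Discrete Chebyshev and Hahn polynomials are applied to related extremal problems by Krasikov (2004), and to indistinguishability and hypergeometric sampling by Williamson (2021; 2026). The square-root scale, the duality and the polynomial basis all come from this literature.

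Two statistical problems are also close. In lossy population recovery, each coordinate is seen with probability $\rho<1/2$, and the sample complexity in unrestricted dimension is $\eta^{-2(1/\rho-1)}$ up to logarithms (Polyanskiy et al., 2017; see also De et al., 2020). Our formula has this exponent when $k=\rho n$. A recent study of pass@$N$ (arXiv:2612.08876) separates, for binomial mixtures, what is identifiable from what can be estimated with polynomially many samples. Corollary 7.4 is a counterpart of that separation.

Those problems estimate one functional of a fixed distribution. In Q-learning the estimates feed back into the table, so a signed estimator must preserve contraction, and a lower bound must handle information stored in the entries being read. We resolve both issues and show that the horizon enters through $H^2/\varepsilon$. We also obtain the leading constant of $\ln T^\star$ when $k$ is a constant multiple of the threshold, where the population-recovery exponent is no longer correct.

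## 3. Problem Description

An MDP has a finite state set $\mathcal S$, actions $\mathcal A=\{1,\dots,n\}$, transitions $\mathcal P$, rewards $r(s,a)\in[0,1]$, and discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. Throughout, $Q^*$ is the optimal Q-function of the original MDP, so $0\le Q^*\le H$.

**Definition 3.1.** A *local $k$-read rule* keeps one cell for each pair $(s,a)$. A cell holds arbitrary data, including an estimate $Q_t(s,a)$, and its initial content does not depend on $\mathcal P$ or $r$. In sweep $t$, all cells simultaneously do the following.

1. Cell $(s,a)$ observes $t,s,a,r(s,a)$ and an independent draw $s'\sim\mathcal P(\cdot\mid s,a)$.
2. It reads the previous contents of at most $k$ cells $(s',b)$, chosen adaptively.
3. It rewrites itself using these observations, its own content, and private randomness.

Before each sweep, all cells may also receive a common $B$-bit message, which can depend arbitrarily on the MDP and the history. The number $B$ does not depend on $|\mathcal S|$.

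The definition includes the synchronous memoryless forms of Stochastic Q-learning and Stochastic Double Q-learning. It also allows momentum, ensembles, adaptive search over actions, and a shared list of candidate actions refreshed between sweeps.

Let $T^\star=T^\star(n,k,\gamma,\varepsilon)$ be the least $T$ for which some local $k$-read rule satisfies
$$\Pr\big(|Q_T(s,a)-Q^*(s,a)|\le\varepsilon\big)\ge3/4$$
for every pair of every such MDP. If no such $T$ exists, $T^\star=\infty$.

To discuss limits independently of the update schedule, we use a second notion.

**Definition 3.2.** A *stationary $k$-read backup* is a randomized algorithm $f$ that adaptively reads at most $k$ coordinates of a vector in $\mathbb R^n$ and returns an integrable real number. Its mean operator is
$$(\Phi_fQ)(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal P(s'\mid s,a)\,\mathbb E f\big(Q(s',\cdot)\big).$$

Fourati et al. prove convergence to the unique fixed point of $\Phi_f$ when $f$ is the sampled maximum, stochmax.

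**Remark 3.3.** Under any distribution on $k$-subsets, some action is sampled with probability $p\le k/n$. Let this action pay $1$ and stay in place, while all other actions pay $0$ and enter a rewardless absorbing state. Its optimal value is $H$, but its value at the stochmax fixed point is $1/(1-\gamma p)$. Error at most $H/2$ therefore requires $k\ge(1-2/H)n$.

## 4. Proposed Approach

The maximum of a vector exceeds a level $z$ exactly when the number of coordinates above $z$ is nonzero. From $k$ sampled coordinates, we can estimate any degree-$k$ polynomial of that number without bias. We choose a polynomial close to the indicator of being nonzero and integrate over $z$.

### 4.1 Extrapolated Maximization

For integers $0\le j\le m$, define
$$\tau_m(j)=\frac{(m!)^2}{(m-j)!\,(m+j)!},\qquad \omega_j^m=\frac{2j+1}{m+j+1}\,\tau_m(j),$$
and set $\tau_m(j)=0$ for $j>m$. For $j\ll m$ we have $\ln\tau_m(j)\approx-j^2/m$. The discrete Chebyshev polynomials are
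$$h_j^m(x)=\sum_{i=0}^j(-1)^i\binom ji\binom{j+i}{i}\frac{\binom xi}{\binom mi}.$$

Call an integer $d$ *admissible* if $\sqrt n\le d\le n/4$. For such $d$, put
$$\ell=\frac{d^2}{n},\qquad w=\Big\lceil\frac nd\Big\rceil,\qquad D=d+w,\qquad \eta=18\,\ell\sqrt{\tau_n(d)}.$$
Then $\ell\ge1$ and $D\le2d\le n/2$. Let $\varphi(u)$ equal $0$ for $u\le0$, equal $3u^2-2u^3$ on $[0,1]$, and equal $1$ for $u\ge1$. Set $\theta_j=\varphi((j-d)/w)$.

For $D\le k\le n$, define
$$u(y)=\sum_{j<D}(1-\theta_j)\,\omega_j^n\,h_j^k(y),\qquad c_y=1-\frac{u(y)}{u(0)}\quad(0\le y<k),\qquad c_k=1.$$
Appendix B.3 shows that $u(0)\ge1/2$.

Given $q\in\mathbb R^n$, sample $k$ coordinates uniformly without replacement, clip their values to $[0,H]$, and sort them as $v_1\ge\dots\ge v_k$. The *extrapolated maximum* is
$$\operatorname{extmax}(q)=v_k+\sum_{i=1}^{k-1}c_i\,(v_i-v_{i+1}).$$
Taking every $c_i=1$ would give stochmax of the clipped values. Our coefficients depend only on $n,k,d$. Once they are computed, each call takes $O(k\log k)$ operations.

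### 4.2 Extrapolated Q-learning

After observing a transition $(s_t,a_t,r_t,s_{t+1})$, the algorithm draws a fresh subset and sets
$$Q_{t+1}(s_t,a_t)=\big(1-\alpha_t(s_t,a_t)\big)Q_t(s_t,a_t)+\alpha_t(s_t,a_t)\big[r_t+\gamma\operatorname{extmax}\big(Q_t(s_{t+1},\cdot)\big)\big].\tag{1}$$
Other entries are unchanged and have $\alpha_t(s,a)=0$. Step sizes lie in $[0,1]$ and are fixed before the transition and the subset are drawn. The synchronous version applies (1) to every pair in each sweep and is a local $k$-read rule with $B=0$.

## 5. Extrapolated Maximization Analysis

Fix an admissible $d$. Both the upper and the lower bounds come from the functions
$$\psi_m(x)=\sum_{j=0}^m\theta_j\,\omega_j^m\,h_j^m(x),\qquad x\in\{0,\dots,m\}.$$
The function $\psi_n$ is the point mass at zero with its low-degree part removed. Removing that part smoothly, in the manner of de la Vallée Poussin means, avoids losing powers of $n$. The lemmas of this section are proved in Appendix B.

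**Lemma 5.1.** For $1\le m\le n$,
$$\sum_{x=0}^m(1+x)^2\psi_m(x)^2\le49\,\ell^2\,\tau_m(d).$$
Moreover, $\|\psi_n\|_1\le\eta/2$ and $e^{-6}\tau_n(d)\le\psi_n(0)\le1/2$.

### 5.1 Bias and Stability

**Lemma 5.2.** Let $D\le k\le n$, $F(q)=\mathbb E\operatorname{extmax}(q)$, and $W=\max_y|c_y|$.

1. For $q\in[0,H]^n$, we have $|F(q)-\max_bq_b|\le\eta H$.
2. For all $q,q'\in\mathbb R^n$, we have $|F(q)-F(q')|\le(1+2\eta)\|q-q'\|_\infty$.
3. Always $|\operatorname{extmax}(q)|\le WH$. If $k<n/2$, then $W^2\le25\,\ell\,\tau_n(D)^2/\tau_k(D)$.

A single target can be very large. Its expectation is nevertheless almost nonexpansive, which is what convergence requires.

### 5.2 Rows That Are Hard to Distinguish

We identify a distribution $\mu$ on $\{0,\dots,n\}$ with the permutation-invariant distribution on $\{0,1\}^n$ whose number of ones has law $\mu$. Let $\mathsf S\mu$ be the law of the number of ones among $k$ fixed coordinates.

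**Lemma 5.3.** For $1\le k<n/2$, there are distributions $\mu_+,\mu_-$ with
$$\mu_-(0)=0,\qquad g:=\mu_+(0)\ge\frac{\sqrt{\tau_n(d)}}{4000\,\ell},\qquad \chi^2(\mathsf S\mu_+\,\|\,\mathsf S\mu_-)\le\frac{10\,\tau_k(d)}{\tau_n(d)}.$$
In particular, $\mathsf S\mu_+=\mathsf S\mu_-$ when $k<d$.

## 6. Extrapolated Q-learning Convergence

**Theorem 6.1.** Let $d$ be admissible, $D\le k\le n$, and $\eta\le1/(4H)$. Suppose that, almost surely, $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t(s,a)^2<\infty$ for every pair. From any $Q_0$, the iterates (1) converge almost surely to a deterministic table $Q^\infty$ with
$$\|Q^\infty-Q^*\|_\infty\le2\eta H^2.$$

**Theorem 6.2.** Let $d$ be admissible, $D\le k\le n$, and $4\eta H^2\le\varepsilon\le H$. The synchronous algorithm, started at zero with a suitable constant step size, gives
$$T^\star\le C\,\frac{W^2H^6}{\varepsilon^2}\,\ln n\,\ln\frac{2H}{\varepsilon},$$
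where $C$ is an absolute constant.

The proofs are in Appendix A. Lemma 5.2 makes the mean operator a contraction with modulus at most $1-1/(2H)$, and this operator moves $Q^*$ by at most $\eta H$. For the finite-time bound, we use a moment of order $H\ln n$ to control maxima within a row, so no union bound over states is needed.

## 7. Lower Bounds and the Sharp Threshold

### 7.1 Lower Bounds

For admissible $d$, define
$$\varepsilon_-(d)=\frac H{25}\min\Big\{1,\ \frac{H\sqrt{\tau_n(d)}}{4000\,\ell}\Big\}.$$

**Theorem 7.1.** Let $d$ be admissible, $1\le k<n/2$, $0<\varepsilon\le\varepsilon_-(d)$, and
$$500\,T\,\tau_k(d)\le\tau_n(d).$$
For every local $k$-read rule, there is an MDP with $O\big((TB+1)(T^2+H^2/\varepsilon)\big)$ states and a pair $(s,a)$ such that
$$\Pr\big(|Q_T(s,a)-Q^*(s,a)|>\varepsilon\big)>1/4.$$
When $k<d$, this holds for every $T$.

**Theorem 7.2.** Let $d$ be admissible and $1\le k<d$. There are two MDPs on a common state set whose optimal Q-functions differ by more than $2\varepsilon_-(d)$, but in which $\Phi_f$ has the same fixed points for every stationary $k$-read backup $f$.

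Both proofs, given in Appendix C, use a hub that leads to a random state whose good actions are distributed according to $\mu_+$ or $\mu_-$. A good action returns to the hub, and a state with no good action ends all reward. Such a state costs order $H$, and there are order $H$ chances to meet one. A probability $g$ that is hard to detect thus changes the value by order $\min\{H,gH^2\}$.

### 7.2 The Sharp Threshold

**Theorem 7.3.** Consider any sequence of parameters with
$$\gamma\in[1/2,1),\qquad 0<\varepsilon\le H/25,\qquad 1\le k<n/2,\qquad L=\ln(H^2/\varepsilon)\to\infty,\qquad L/n\to0.$$
Put $k_\varepsilon=\sqrt{2nL}$ and fix $\delta\in(0,1)$. The following statements hold eventually.

**(a)** If $k\le(1-\delta)k_\varepsilon$, then $T^\star=\infty$. Moreover, for every stationary $k$-read backup $f$, there is an MDP in which $\Phi_f$ has either no fixed point or a fixed point farther than $\varepsilon$ from $Q^*$.

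**(b)** If $k\ge(1+\delta)k_\varepsilon$, then Extrapolated Q-learning, with a suitable $d$ and the step sizes of Theorem 6.1, converges almost surely to within $\varepsilon$ of $Q^*$ in every MDP. Moreover, with $\Psi=k\,I(k_\varepsilon/k)-2L$,
$$(1-o(1))\Psi\ \le\ \ln T^\star\ \le\ (1+o(1))\Psi+2\ln H+\ln\ln n.$$

Three cases illustrate the theorem, each under its hypotheses.

- If $k\sim\beta k_\varepsilon$ with fixed $\beta>1$, then $\ln T^\star\sim\beta\,I(1/\beta)\sqrt{2nL}$.
- If $k\sim\rho n$ with fixed $\rho\in(0,1/2)$ and fixed $\gamma$, then $T^\star=\varepsilon^{-2(1/\rho-1)+o(1)}$ up to a factor $\ln n$.
- At the coarse accuracy $\varepsilon=H/25$ with $H\to\infty$, the threshold is asymptotic to $\sqrt{2n\ln H}$. Reading a fixed fraction $\rho<1/2$ of the actions still requires $H^{2(1/\rho-1)-o(1)}$ sweeps.

**Corollary 7.4.** There is an absolute $c_0>0$ with the following property. Fix $\gamma\in[1/2,1)$ and $0<\varepsilon\le c_0H$, and let $n$ be large. Then $T^\star=\infty$ for $k<\sqrt n$. For some $C=C(\gamma,\varepsilon)$ and all $C\sqrt n\le k<n/2$,
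$$\frac{2n}{3k}-11\ \le\ \ln T^\star\ \le\ \frac{Cn}{k}+\ln\ln n.$$
Hence $T^\star$ is polynomially bounded in $n$ exactly when $k=\Omega(n/\log n)$.

## 8. Discussion

The memoryless guarantee of Fourati et al. can be improved substantially. For long horizons, their update needs almost all actions to approach $Q^*$ in the worst case, while extrapolation needs about $\sqrt{2nL}$. It cannot be improved to $O(\log n)$ reads. The number of sweeps near the threshold is also superpolynomial for every local rule, so extmax serves to locate the limit and is not a practical recommendation.

The lower bounds have a definite scope. They concern unstructured MDPs and a worst-case budget for each update. They do not cover per-state memory or a shared buffer rewritten after every transition, so they do not contradict the experiments of Fourati et al., which use such memories. The upper bounds concern learning values. Extracting a greedy policy takes one further pass over the table.

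When $k$ is proportional to $n$, our bounds on $T^\star$ leave a factor $H^2\ln n$, in addition to the $o(1)$ in the exponent. We have not closed this gap.

## 9. Conclusion

For local updates in the regime of Theorem 7.3, learning the optimal Q-function to accuracy $\varepsilon$ becomes possible at $\sqrt{2n\ln(H^2/\varepsilon)}$ reads per update. One smoothly truncated polynomial expansion supplies both the algorithm and the hard instances, and it determines how the sample cost falls as the number of reads grows.

## Appendix A. Extrapolated Q-learning Convergence Proofs

### A.1 Proof of Theorem 6.1

We use the following result (Jaakkola et al., 1994; Singh et al., 2000, Lemma 1). On a finite index set, let $\Delta_{t+1}=(1-\alpha_t)\Delta_t+\alpha_tG_t$ coordinatewise, with adapted step sizes in $[0,1]$ satisfying the conditions of Theorem 6.1. Suppose that, for some $\kappa<1$ and $C$,
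$$\|\mathbb E[G_t\mid\mathcal F_t]\|_\infty\le\kappa\|\Delta_t\|_\infty,\qquad \operatorname{Var}(G_t\mid\mathcal F_t)\le C(1+\|\Delta_t\|_\infty)^2.$$
Then $\Delta_t\to0$ almost surely.

Let $\Phi$ be the mean operator of extmax. By Lemma 5.2(2), it is a sup-norm contraction with modulus
$$\gamma(1+2\eta)\le\Big(1-\frac1H\Big)\Big(1+\frac1{2H}\Big)\le1-\frac1{2H}.$$
Let $Q^\infty$ be its fixed point. Since $Q^*$ has entries in $[0,H]$, Lemma 5.2(1) gives $\|\Phi Q^*-Q^*\|_\infty\le\eta H$. Hence $\|Q^\infty-Q^*\|_\infty\le2\eta H^2$.

Put $\Delta_t=Q_t-Q^\infty$. At the updated pair, let $G_t$ be the target in (1) minus $Q^\infty(s_t,a_t)$, and let $G_t$ be zero elsewhere. Its conditional mean at that pair is $(\Phi Q_t-\Phi Q^\infty)(s_t,a_t)$, and its conditional variance is at most $W^2H^2$. The quoted result applies. ∎

### A.2 Proof of Theorem 6.2

The hypotheses imply $\eta\le1/(4H)$. By A.1, $\|Q^\infty-Q^*\|_\infty\le\varepsilon/2$ and $\|Q^\infty\|_\infty\le2H$.

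Let $p=\lceil4H\ln n\rceil$. For a random table $X$, write $\|X\|_{(p)}=\max_{s,a}(\mathbb E|X(s,a)|^p)^{1/p}$. For each state $s'$,
$$\Big(\mathbb E\max_b|X(s',b)|^p\Big)^{1/p}\le n^{1/p}\|X\|_{(p)}.$$
Lemma 5.2(2) and Minkowski's inequality therefore give
$$\|\Phi Q_t-\Phi Q^\infty\|_{(p)}\le e^{-1/(2H)}n^{1/p}\|\Delta_t\|_{(p)}\le\Big(1-\frac1{5H}\Big)\|\Delta_t\|_{(p)}.\tag{2}$$

With constant step size $\alpha$,
$$\Delta_{t+1}=(1-\alpha)\Delta_t+\alpha(\Phi Q_t-\Phi Q^\infty)+\alpha\xi_t,$$
where each coordinate of $\xi_t$ is a martingale difference bounded by $2WH$. We separate the noise as in Wainwright (2019), setting $U_0=0$ and $U_{t+1}=(1-\alpha)U_t+\alpha\xi_t$. Since $\sum_{i\ge0}\alpha^2(1-\alpha)^{2i}\le\alpha$, Azuma's inequality and the sub-Gaussian moment bound give
$$\|U_t\|_{(p)}\le\sigma:=C_1WH\sqrt{\alpha p}$$
for an absolute constant $C_1$.

The remainder $V_t=\Delta_t-U_t$ satisfies $V_{t+1}=(1-\alpha)V_t+\alpha(\Phi Q_t-\Phi Q^\infty)$. By (2),
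$$\|V_{t+1}\|_{(p)}\le\Big(1-\frac{\alpha}{5H}\Big)\|V_t\|_{(p)}+\alpha\sigma.$$
It follows that $\|\Delta_T\|_{(p)}\le2He^{-\alpha T/(5H)}+6H\sigma$.

Take $\alpha=c\,\varepsilon^2/(W^2H^4p)$ for a small absolute $c$, and $T=\lceil(5H/\alpha)\ln(32H/\varepsilon)\rceil$. Each term is then at most $\varepsilon/16$. Markov's inequality gives $\Pr(|\Delta_T(s,a)|>\varepsilon/2)\le1/4$ for every pair. ∎

## Appendix B. Extrapolated Maximization

### B.1 Preliminaries

For $0\le j<m$,
$$\ln\frac{\tau_m(j)}{\tau_m(j+1)}=\ln\frac{m+j+1}{m-j}=2\operatorname{artanh}\frac{2j+1}{2m+1}.\tag{3}$$
Summing and using $\operatorname{artanh}t\ge t$ gives
$$\tau_m(j)\le\exp\big(-2j^2/(2m+1)\big).\tag{4}$$
The quantity (3) lies between $I'(j/m)$ and $I'((j+1)/m)$, where $I'(u)=\ln\frac{1+u}{1-u}$ is increasing. Comparison with integrals gives
$$m\,I\Big(\frac{j-1}m\Big)\le-\ln\tau_m(j)\le m\,I\Big(\frac{j+1}m\Big)\qquad(1\le j<m).\tag{5}$$
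Also $I(u)=\sum_{i\ge1}u^{2i}/(i(2i-1))$. Thus $I(u)/u^2$ extends continuously to $[0,1]$ and increases from $1$ to $2\ln2$.

The $h_j^m$ are the Hahn polynomials with both parameters zero. We use their orthogonality and recurrence relations (Koekoek et al., 2010, §9.5). As functions on $\{0,\dots,m\}$, with the counting inner product,
$$\langle h_i^m,h_j^m\rangle=\frac{\mathbf 1\{i=j\}}{\omega_j^m},\qquad -x\,h_j^m=A_j^+(h_{j+1}^m-h_j^m)+A_j^-(h_{j-1}^m-h_j^m),\tag{6}$$
where
$$A_j^+=\frac{(j+1)(m-j)}{4j+2},\qquad A_j^-=\frac{j(m+j+1)}{4j+2}.$$
The terms with coefficients $A_0^-=A_m^+=0$ are omitted.

Since $h_j^m(0)=1$ and $\omega_j^m=\tau_m(j)-\tau_m(j+1)$, we obtain
$$\|f\|_2^2=\sum_j\omega_j^m\langle f,h_j^m\rangle^2,\qquad \mathbf 1\{x=0\}=\sum_j\omega_j^mh_j^m(x),\qquad \sum_{j\ge d}\omega_j^m=\tau_m(d).\tag{7}$$

Finally, mark $x$ of $n$ items and let $Y$ count the marked items in a uniform $k$-subset. For $i\le k$, both $\mathbb E\binom Yi/\binom ki$ and $\binom xi/\binom ni$ equal the probability that a uniform $i$-subset is entirely marked. Hence
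$$\mathbb E\,h_j^k(Y)=h_j^n(x)\qquad(j\le k).\tag{8}$$

### B.2 Proof of Lemma 5.1

We have $\langle\psi_m,h_j^m\rangle=\theta_j$, so (7) gives $\|\psi_m\|_2^2\le\tau_m(d)$. By (6),
$$-\langle x\psi_m,h_j^m\rangle=A_j^+(\theta_{j+1}-2\theta_j+\theta_{j-1})+(A_j^+-A_j^-)(\theta_j-\theta_{j-1}).$$
This vanishes unless $d\le j\le D$. For such $j\le m$, we have $0\le A_j^+\le n/2$. Since $m\le d^2\le j^2$, we also have
$$|A_j^+-A_j^-|=\frac{2j(j+1)-m}{4j+2}\le j\le2d.$$
The derivative $\varphi'$ is bounded by $3/2$ and is $6$-Lipschitz. The first and second differences of $\theta$ are therefore at most $3/(2w)$ and $6/w^2$ in absolute value. Using $w\ge n/d$,
$$|\langle x\psi_m,h_j^m\rangle|\le\frac{3n}{w^2}+\frac{3d}{w}\le6\ell.$$
By (7), $\|x\psi_m\|_2\le6\ell\sqrt{\tau_m(d)}$. The triangle inequality proves the first claim.

Since $\sum_{x\ge0}(1+x)^{-2}<1.65$, Cauchy–Schwarz gives $\|\psi_n\|_1\le9\ell\sqrt{\tau_n(d)}=\eta/2$.

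Next, $\psi_n(0)=\sum_j\theta_j\omega_j^n$ lies between $\tau_n(D)$ and $\tau_n(d)$. Admissibility forces $n\ge16$, so (4) gives $\tau_n(d)\le1/2$. For $0\le u\le1/2$ we have $(1-u)/(1+u)\ge e^{-2.2u}$. Also $wD\le2wd\le2(n+d)\le2.5n$. Therefore
$$\frac{\tau_n(D)}{\tau_n(d)}\ge\prod_{i=d+1}^D\frac{n-i}{n+i}\ge e^{-2.2\,wD/n}\ge e^{-6}.\qquad∎$$

### B.3 Proof of Lemma 5.2

Let $x$ and $Y$ be as in (8). Because $\theta_j=1$ for $j\ge D$, equations (7) and (8) give
$$\mathbb E\,u(Y)=\mathbf 1\{x=0\}-\psi_n(x).$$
In particular, $u(0)=1-\psi_n(0)\ge1/2$. Put $R(0)=0$ and $R(x)=\psi_n(x)/u(0)$ for $x\ge1$. Then
$$\mathbb E\big[1-u(Y)/u(0)\big]=\mathbf 1\{x\ge1\}+R(x),\qquad \|R\|_1\le\eta.$$
At $x=n$ we have $Y=k$, so $1-u(k)/u(0)=1+R(n)$. Since we set $c_k=1$ instead,
$$\bar c(x):=\mathbb E\,c_Y=\mathbf 1\{x\ge1\}+R(x)-R(n)\frac{\binom xk}{\binom nk}.\tag{9}$$

Let $\bar q_1\ge\dots\ge\bar q_n$ be the clipped and sorted coordinates of $q$. Let $X(z)$ count those above $z$, and let $Y(z)$ count the sampled ones above $z$. Since $c_0=0$ and $c_k=1$,
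$$\operatorname{extmax}(q)=\int_0^Hc_{Y(z)}\,dz,\qquad F(q)=\int_0^H\bar c(X(z))\,dz=\sum_{x=1}^n\big(\bar c(x)-\bar c(x-1)\big)\bar q_x.\tag{10}$$

*Part 1.* By (9), the difference $\bar c(x)-\mathbf 1\{x\ge1\}$ is zero at $x=n$. For $x<n$, its absolute value is at most $|R(x)|+|R(n)|\le\eta$. Now compare (10) with $\bar q_1=\int_0^H\mathbf 1\{X(z)\ge1\}\,dz$.

*Part 2.* The three terms in (9) have total variation at most $1$, $2\eta-|R(n)|$ and $|R(n)|$, respectively. Thus $\sum_x|\bar c(x)-\bar c(x-1)|\le1+2\eta$. Each $\bar q_x$ is $1$-Lipschitz in $q$ for the sup norm, so (10) proves the claim.

*Part 3.* The bound $WH$ follows from (10). Suppose $k<n/2$, so that $2n+1\ge2(2k+1)$. By (3) and $\operatorname{artanh}(2t)\ge2\operatorname{artanh}t$, the ratio $\tau_n(j)^2/\tau_k(j)$ is nondecreasing for $0\le j\le k$. Let $K\ge1$ be its value at $D$. Orthogonality gives
$$\max_yu(y)^2\le\|u\|_2^2\le\sum_{j<D}\frac{(\omega_j^n)^2}{\omega_j^k}\le K\sum_{j<D}\frac{2j+1}{n}=\frac{KD^2}{n}\le4\ell K.$$
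Hence $W\le1+4\sqrt{\ell K}\le5\sqrt{\ell K}$. ∎

### B.4 Proof of Lemma 5.3

We first construct a common component $\nu$. Draw $j\in\{0,\dots,k\}$ with probability proportional to $(j+1)^{-3/2}$. The normalizing sum is less than $2.62$. Then draw $X\sim\mathrm{Bin}(n,j/k)$, and let $\nu$ be the law of $\max\{X,1\}$. Clearly $\nu(0)=0$. We claim that
$$\mathsf S\nu(y)\ge\frac1{8(y+1)^2}\qquad(0\le y\le k).\tag{11}$$

For $y=0$, the choice $j=0$ contributes at least $(1-k/n)/2.62\ge1/8$. For $y\ge1$, replacing $X=0$ by $1$ cannot decrease the probability of $y$. Without that replacement, the sampled count given $j$ is $\mathrm{Bin}(k,j/k)$. The standard entropy bound on binomial coefficients (MacWilliams and Sloane, 1977, Ch. 10, Lemma 7) gives
$$\Pr\big(\mathrm{Bin}(k,y/k)=y\big)\ge1/\sqrt{8y},$$
which is trivial for $y=k$. The choice $j=y$ thus contributes at least $(y+1)^{-3/2}/(2.62\sqrt{8y})$. This proves (11).

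Now define
$$\mu_\pm=\frac{|\psi_n|\pm\psi_n}{\eta}+\Big(1-\frac{\|\psi_n\|_1}{\eta}\Big)\nu.$$
We have $\sum_x\psi_n(x)=\theta_0=0$ and $\|\psi_n\|_1\le\eta/2$. Both $\mu_\pm$ are therefore probability distributions that dominate $\nu/2$. Since $\psi_n(0)>0$, we have $\mu_-(0)=0$ and
$$\mu_+(0)=\frac{2\psi_n(0)}{\eta}\ge\frac{\sqrt{\tau_n(d)}}{9e^6\ell}\ge\frac{\sqrt{\tau_n(d)}}{4000\,\ell}.$$

Extend $\mathsf S$ linearly. By (8), $\langle\mathsf S\psi_n,h_j^k\rangle=\langle\psi_n,h_j^n\rangle=\theta_j$ for every $j\le k$, so $\mathsf S\psi_n=\psi_k$. By (11) and Lemma 5.1,
$$\chi^2(\mathsf S\mu_+\,\|\,\mathsf S\mu_-)\le\frac4{\eta^2}\sum_y16(y+1)^2\psi_k(y)^2\le\frac{64\cdot49}{324}\cdot\frac{\tau_k(d)}{\tau_n(d)}\le\frac{10\,\tau_k(d)}{\tau_n(d)}.\qquad∎$$

## Appendix C. Lower Bound and Threshold Proofs

We first note that adaptive reading does not help against a permutation-invariant row. Suppose a deterministic decision tree reads $k$ distinct bits of $x\sim\mu$. Each answer sequence specifies the values of $k$ distinct coordinates. Hence
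$$\Pr(\text{a given answer sequence containing }y\text{ ones})=\mathsf S\mu(y)\Big/\binom ky,\tag{12}$$
whatever the tree. A tree making fewer reads can be padded.

### C.1 The Hard MDP

There is a hub $h$, a sink $o$, and a collection of row states, each carrying a vector $x\in\{0,1\}^n$.

- At $h$, action $1$ pays $1$ and moves to a random row state.
- At a row state, each action $b$ with $x_b=1$ pays $1$ and moves to $h$.
- Every other pair, including all pairs at $o$, pays $0$ and moves to $o$.

Let $z$ be the probability that the successor of $(h,1)$ carries the zero vector. Then
$$Q^*(h,1)=1+\gamma(1-z)\big(1+\gamma Q^*(h,1)\big).$$
Solving, and using $\gamma\ge1/2$ and $1-\gamma^2\le2/H$, gives
$$H-Q^*(h,1)=\frac{\gamma zH}{1-\gamma^2+\gamma^2z}\ge\frac H6\min\{1,zH\}.\tag{13}$$
In particular, $Q^*(h,1)=H$ when $z=0$.

### C.2 Proof of Theorem 7.1

Take $\mu_\pm$ and $g$ from Lemma 5.3. The hypothesis on $\varepsilon$ gives $\varepsilon\le(H/25)\min\{1,gH\}$, and in particular $1/g\le H^2/\varepsilon$. Put $M=\lceil100(T^2+1/g)\rceil$.

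**Step 1: a random instance.** Draw a uniform sign $\varsigma\in\{+,-\}$, and then independent rows $x^1,\dots,x^M\sim\mu_\varsigma$. Let $(h,1)$ move uniformly to the $M$ row states.

If $\varsigma=-$, then $Q^*(h,1)=H$. If $\varsigma=+$, Chebyshev's inequality gives $z\ge g/2$ except with probability at most $4/(Mg)\le0.04$. When $z\ge g/2$, equation (13) gives
$$H-Q^*(h,1)\ge\frac H{12}\min\{1,gH\}>2\varepsilon.$$
Guess $\varsigma=-$ exactly when $Q_T(h,1)\ge H-\varepsilon$. Outside an event of probability at most $0.02$, an $\varepsilon$-accurate estimate makes this guess correct.

**Step 2: what the hub can learn.** Fix the sequence of broadcast messages. Condition on all private randomness and on the successors $j_1,\dots,j_T$ drawn by $(h,1)$. These are independent of the sign and the rows. The successors are distinct except with probability at most $T^2/(2M)\le0.005$. Suppose they are distinct.

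The reward and successor of a cell $(j,b)$ are determined by $x_b^j$, and this cell reads only cells at $h$ or $o$. Its content at any time is therefore a function of the single bit $x_b^j$ and of the earlier contents at $h$ and $o$. Among the cells at $h$ and $o$, only $(h,1)$ reads cells elsewhere.

By induction on the sweep, the whole history at $h$ and $o$ can be simulated by reading at most $k$ bits of $x^{j_t}$ in sweep $t$. Whenever $(h,1)$ requests cell $(j_t,b)$, the simulator reads $x_b^{j_t}$ and reconstructs that cell from the history it already has.

Given the sign, the $T$ visited rows are independent. By (12), the padded answers form $T$ independent blocks, and the Kullback–Leibler divergence between their laws under the two signs is
$$T\,\mathrm{KL}(\mathsf S\mu_+\,\|\,\mathsf S\mu_-)\le T\,\chi^2(\mathsf S\mu_+\,\|\,\mathsf S\mu_-)\le\frac1{50}.$$
By Pinsker's inequality, the total variation distance is at most $0.1$. Any guess is therefore correct with probability at most $0.55$. Together with Step 1, this gives
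$$\Pr\big(|Q_T(h,1)-Q^*(h,1)|\le\varepsilon\big)\le0.55+0.005+0.02<0.6\tag{14}$$
for every fixed message sequence.

**Step 3: the shared messages.** Take the disjoint union of $J=250(TB+1)$ independent copies of the random instance. For a fixed message sequence, the copies evolve independently and each satisfies (14). By Hoeffding's inequality, the probability that at least $0.7J$ hub estimates are accurate is at most $e^{-0.02J}$.

Run all $2^{TB}$ message sequences with the same underlying randomness. The actual run coincides with one of them, however its messages are chosen. In the actual run, at least $0.7J$ hub estimates are thus accurate with probability at most
$$2^{TB}e^{-5(TB+1)}<0.01.$$
The expected fraction of accurate hub estimates is at most $0.71$. Hence some realization of the MDP has a hub whose estimate is accurate with probability less than $3/4$. This MDP has $J(M+2)$ states. ∎

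### C.3 Proof of Theorem 7.2

Use one row state for each $x\in\{0,1\}^n$. In the two MDPs, $(h,1)$ moves according to $\mu_+$ and $\mu_-$, respectively. By (13), their optimal values at $(h,1)$ differ by at least $(H/6)\min\{1,gH\}>2\varepsilon_-(d)$.

Let $Q$ be a fixed point of $\Phi_f$ in either MDP. Its equations at the row states give
$$Q(x,b)=\begin{cases}1+\gamma\,\mathbb Ef(Q(h,\cdot))&\text{if }x_b=1,\\ \gamma\,\mathbb Ef(Q(o,\cdot))&\text{if }x_b=0.\end{cases}$$
Thus $f(Q(x,\cdot))$ can be computed by reading at most $k$ bits of $x$. Since $k<d$, Lemma 5.3 and (12) show that its law is the same under $\mu_+$ and $\mu_-$. The fixed-point equation at $(h,1)$ therefore holds in both MDPs. All their other equations are identical. ∎

### C.4 Proof of Theorem 7.3

Fix $\zeta\in(0,\delta/2)$ and put $d_\pm=\lceil(1\pm\zeta)k_\varepsilon\rceil$. Since $k_\varepsilon/\sqrt n\to\infty$ and $k_\varepsilon/n\to0$, both are eventually admissible. Their parameters satisfy $\ell_\pm=\Theta(L)$ and $D_+/d_+\to1$. By (5),
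$$-\ln\tau_n(d_\pm)=2L\big((1\pm\zeta)^2+o(1)\big).$$
Since $\varepsilon=H^2e^{-L}$ and $\varepsilon\le H/25$, eventually
$$4\eta_+H^2\le\varepsilon\le\varepsilon_-(d_-),\qquad \tau_n(D_+)\le e^{-2L}\le\tau_n(d_-).$$

In case (a), we have $k<d_-$. Theorem 7.1 gives $T^\star=\infty$. By Theorem 7.2, the two MDPs there either have no fixed point or have a common one, and a common one is farther than $\varepsilon$ from one of the two optima.

In case (b), eventually $D_+<k$. Theorem 6.1 with $d_+$ gives the convergence claim. Theorem 7.1 with $d_-$, together with (5), gives
$$\ln T^\star\ge k\,I\Big(\frac{d_--1}{k}\Big)-2L-\ln500.$$
Lemma 5.2(3) and (5) give
$$\ln W^2\le k\,I\Big(\frac{D_++1}{k}\Big)-4L+O(\ln L).$$
Since $H^6/\varepsilon^2=H^2e^{2L}$, Theorem 6.2 yields
$$\ln T^\star\le k\,I\Big(\frac{D_++1}{k}\Big)-2L+2\ln H+\ln\ln n+O(\ln L).$$

The function $I(u)/u^2$ is uniformly continuous and at least $1$ on $[0,1]$. Taking $\zeta$ small therefore makes the two $I$-terms eventually agree with $kI(k_\varepsilon/k)$ to any prescribed relative error. Finally,
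$$kI(k_\varepsilon/k)\ge\frac{2nL}{k}\ge4L,\qquad\text{so}\qquad \Psi\ge\tfrac12kI(k_\varepsilon/k)\ge2L.$$
These errors and the $O(\ln L)$ term are thus an arbitrarily small fraction of $\Psi$. Letting $\zeta\to0$ completes the proof. ∎

### C.5 Proof of Corollary 7.4

For the lower bound, take $d=\lceil\sqrt n\rceil$. For large $n$ we have $\ell\le2$, and (5) gives $\tau_n(d)\ge e^{-4}$. Hence $\varepsilon_-(d)\ge c_0H$ for an absolute $c_0>0$. Theorem 7.1 gives $T^\star=\infty$ when $k<\sqrt n$. For every $k<n/2$, (4) gives $\tau_k(d)\le e^{-2n/(3k)}$, so
$$T^\star\ge\frac{e^{2n/(3k)-4}}{500}\ge e^{2n/(3k)-11}.$$

For the upper bound, take $d=\lceil C_1\sqrt n\rceil$. By (4), a sufficiently large $C_1=C_1(\gamma,\varepsilon)$ ensures $4\eta H^2\le\varepsilon$. If $2d<k<n/2$, then Lemma 5.2(3) and (5) give
$$W^2\le25\,\ell\exp\big(2\ln2\cdot(2d+1)^2/k\big).$$
Theorem 6.2 now gives $\ln T^\star\le Cn/k+\ln\ln n$. The final assertion follows from these bounds and the fact that $T^\star$ is nonincreasing in $k$. ∎
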